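\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\oplus}
\newcommand{\om}{\ominus}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oK}{\overline{K}}
\newcommand{\oU}{\overline{U}}
\newcommand{\oP}{\overline{\Psi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof }}{\hfill$\square$\par\medskip}

\begin{document}

\title{A short proof of the perturbation theorem for\\
Markov modulated fluid models with null phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
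\maketitle

\begin{abstract}
A small change in the rates of a Markov modulated fluid model may turn
its null phases into phases of slow increase or slow decrease.  For
positive recurrent models with finitely many phases, Dendievel and
Latouche showed that the matrix of first return probabilities is a
convergent power series in the size $\ve>0$ of a small linear
perturbation of this kind, and they gave its first two terms.  We
present a short proof of their theorem.  Two contour integrals give the
analyticity and the limit together, and one matrix identity gives the
derivative.  We also correct and decouple the equations for the
derivative.

\noindent \underline{Keywords}: Markov modulated fluid models; Singular
perturbation; First return probabilities; Riccati equations.
\end{abstract}

\section{Introduction}

In building a fluid model, it is convenient to round very small rates
to zero.  The resulting error is not easy to assess, since the matrices
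that describe the model are indexed according to the signs of the
rates: the exact and the rounded models have matrices of different
sizes.  We are concerned here with the matrix of first return
probabilities, from which the stationary distribution may be computed,
see Rogers \cite{rogers} and Ramaswami \cite{ram}.

Let the {\it phase} $\varphi(t)$ be a Markov chain with generator $A$
on a finite set $\cS$, and let $C=\diag(c_i:i\in\cS)$ be the {\it rate
matrix}.  The {\it level} is the reflection at zero of
\[
Y(t)=Y(0)+\int_0^t c_{\varphi(s)}\,\dd s .
\]
We write $\cS_+$, $\cS_0$ and $\cS_-$ for the sets of phases with
positive, null and negative rates, and we use the same subscripts for
the blocks of a matrix.  The following holds in all our results.

\begin{assumption}\label{a:drift}
The generator $A$ has a unique stationary probability vector $\bs\xi$,
and the drift $\bs\xi C\bs 1$ is negative.
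\end{assumption}

The closed class of $A$ must then meet $\cS_-$, so that $A_{00}$ is
nonsingular.  Censoring out the null phases gives the generator $Q$
with blocks
\[
Q_{ab}=A_{ab}+A_{a0}(-A_{00})^{-1}A_{0b},\qquad a,b\in\{+,-\}.
\]
For $i\in\cS_+$ and $j\in\cS_-$, the {\it first return probability}
$\Psi_{ij}$ is the probability that $Y$, started in phase $i$, first
goes below its initial value in phase $j$.  The matrix $\Psi$ is the
minimal nonnegative solution of
\begin{equation}\label{e:ricc}
C_+^{-1}(Q_{+-}+Q_{++}X)+X|C_-^{-1}|(Q_{--}+Q_{-+}X)=0,
\end{equation}
see \cite{rogers}, and one associates with it the matrices
\begin{equation}\label{e:KU}
K=C_+^{-1}Q_{++}+\Psi|C_-^{-1}|Q_{-+},\qquad
U=|C_-^{-1}|(Q_{--}+Q_{-+}\Psi).
\end{equation}

Dendievel and Latouche \cite{DL} replace $C$ by $C+\ve\tilde C$.  In
their main result \cite[Theorem 3.7]{DL}, the null phases receive rates
of either sign.  The result states that the perturbed matrix
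$\bs\Psi(\ve)$ is analytic at zero, and gives its limit and its
derivative.  Analyticity is attributed to the Implicit Function
Theorem, with details in the two cases where all the new rates have the
same sign.  Most of the proof serves to recognize $\Psi$ in the limit,
by checking that four expressions are the blocks of $(-A_{00})^{-1}$.
We know of no other proof.  Aksamit {\it et al.} \cite{AOP} have
recently studied the sensitivity of fluid models, but their equation
for the derivative of $\Psi$ is written for a fixed partition of the
phases.

We work with the kernel of $[\,I\;\;{-\bs\Psi(\ve)}\,]$.  We write down
a basis of this kernel which is visibly analytic in $\ve$ and is known
at $\ve=0$, and we read $\bs\Psi(\ve)$ from it.  There is no Jacobian
to invert, no implicit solution to identify with the minimal one, and
no block inversion of $A_{00}$.  The special cases need not be treated
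first.  The only facts about Riccati equations that we borrow are the
standard properties of a single, unperturbed equation recalled in
Proposition~\ref{p:guo}.

The tools are classical.  First passage matrices are described by
invariant subspaces in Barlow {\it et al.} \cite{BRW}, Guo \cite{guo01}
and D'Auria {\it et al.} \cite{DIKM}.  Following such subspaces by
contour integrals is the method of Kato \cite[Chapter II]{kato}; see
Ran and Rodman \cite{RR} for the analytic dependence of solutions of
symmetric Riccati equations.  The separation of slow and fast
components is familiar in singular perturbation theory and in optimal
control, see Chang \cite{chang}, Su {\it et al.} \cite{SGS} and Fridman
\cite{fridman}.  The rescaling that we use for the derivative comes
from \cite{DL}.

In Section \ref{s:ricc} we set the notation.  We prove analyticity and
find the limit in Section \ref{s:limit}, and we obtain the derivative
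in Section \ref{s:first}.  Together, Theorems \ref{t:limit} and
\ref{t:first} give all of \cite[Theorem 3.7]{DL}, with the corrections
to the printed formulas that are listed in Remark \ref{r:errata}.
Section \ref{s:example} contains an example.  References to numbered
items of \cite{DL} and \cite{guo13} follow the arXiv versions.

\section{Perturbation of the rate matrix}

Let $C(\ve)=C+\ve\tilde C$, with $\tilde C=\diag(\tilde c_i:i\in\cS)$.
As in \cite[Section 3.4]{DL}, we suppose that $\tilde c_i\neq0$ for all
$i\in\cS_0$, and we split $\cS_0$ into $\cS_\op$, where $\tilde c_i>0$,
and $\cS_\om$, where $\tilde c_i<0$.  Either set may be empty.  The
phases are listed in the order $+,\op,\om,-$.

We take $\ve>0$ so small that the drift is still negative and that no
nonzero rate changes sign.  The level then goes up in
$\cS_u=\cS_+\cup\cS_\op$ and down in $\cS_d=\cS_\om\cup\cS_-$, and the
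matrix of first return probabilities is
\[
\bs\Psi(\ve)=\mat{\Psi_{+\om}(\ve)&\Psi_{+-}(\ve)\\
                  \Psi_{\op\om}(\ve)&\Psi_{\op-}(\ve)}.
\]
A function of $\ve>0$ is called {\it analytic at zero} if it is the sum
of a convergent power series for small $\ve>0$.  Negative values of
$\ve$ exchange the roles of $\cS_\op$ and $\cS_\om$, and are covered by
changing the sign of $\tilde C$.

\subsection{Riccati equations}\label{s:ricc}

Let $T$ have nonnegative off-diagonal entries and $T\bs1\le\bs0$.  Let
$D=\diag(D_1,D_2)$ be diagonal, with positive diagonal entries in $D_1$
and negative ones in $D_2$.  For a matrix $X$, put
\[
K_X=D_1^{-1}T_{11}+X|D_2^{-1}|T_{21},\qquad
U_X=|D_2^{-1}|(T_{22}+T_{21}X).
\]
The Riccati equation of the pair $(T,D)$ is
$D_1^{-1}(T_{12}+T_{11}X)+XU_X=0$.  Block multiplication shows that it
is equivalent to each of the identities
\begin{equation}\label{e:forms}
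\mat{I&-X}D^{-1}T=K_X\mat{I&-X},\qquad
T\mat{X\\I}=-D\mat{X\\I}U_X .
\end{equation}
We call a matrix {\it stable} if its eigenvalues have negative real
parts.  The next statement is Guo \cite[Theorems 2, 6 and 10(i), Lemma
5, Corollary 7]{guo13}, applied to the M-matrix $-|D^{-1}|T$.

\begin{proposition}\label{p:guo}
The Riccati equation of $(T,D)$ has a minimal nonnegative solution $X$.
\begin{itemize}
\item[(a)] If $T$ is nonsingular, then $K_X$ and $U_X$ are stable.
\item[(b)] If $T$ is a generator with a unique stationary probability
vector $\bs\pi$, and $\bs\pi D\bs1<0$, then $K_X$ is stable and
$X\bs1=\bs1$, so that $U_X$ is a generator.
\end{itemize}
\end{proposition}

We use three pairs.  For $(Q,\diag(C_+,C_-))$, the equation is
\eqref{e:ricc}, so that $K$ is stable and $U$ is a generator.  For
$(A,C(\ve))$, the minimal solution is $\bs\Psi(\ve)$, and we have
\begin{equation}\label{e:key}
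N(\ve)\,C(\ve)^{-1}A=K(\ve)\,N(\ve),
\qquad\text{where } N(\ve)=\mat{I&-\bs\Psi(\ve)}
\end{equation}
and $K(\ve)$ is stable.  For $(A_{00},\tilde C_0)$, the equation is
\begin{equation}\label{e:fast}
\tilde C_\op^{-1}(A_{\op\om}+A_{\op\op}X)
+X|\tilde C_\om^{-1}|(A_{\om\om}+A_{\om\op}X)=0 .
\end{equation}
We denote its minimal nonnegative solution by $\Psi_{\op\om}$, and we
put
\begin{align}
\oK_{\op a}&=\tilde C_\op^{-1}A_{\op a}
 +\Psi_{\op\om}|\tilde C_\om^{-1}|A_{\om a},\qquad a\in\{+,\op\},
 \label{e:Kfast}\\
\oU_{\om\om}&=|\tilde C_\om^{-1}|(A_{\om\om}+A_{\om\op}\Psi_{\op\om}).
 \label{e:Ufast}
\end{align}
By part (a), $\oK_{\op\op}$ and $\oU_{\om\om}$ are stable.

\subsection{Analyticity and limit}\label{s:limit}

\begin{theorem}\label{t:limit}
Suppose that Assumption \ref{a:drift} holds and that $\tilde c_i\ne0$
for all $i\in\cS_0$.  Then $\bs\Psi(\ve)$ is analytic at zero, and
\begin{equation}\label{e:limit}
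\bs\Psi(\ve)=\oP+\ve\Psi^{(1)}+\ve^2\Psi^{(2)}+\cdots,
\qquad
\oP=\mat{0&\Psi\\ \Psi_{\op\om}&\Psi_{\op-}},
\end{equation}
where $\Psi$ and $\Psi_{\op\om}$ are the minimal nonnegative solutions
of \eqref{e:ricc} and \eqref{e:fast}, and
\begin{equation}\label{e:opm}
\Psi_{\op-}=(-\oK_{\op\op})^{-1}
\big(\tilde C_\op^{-1}(A_{\op-}+A_{\op+}\Psi)
+\Psi_{\op\om}|\tilde C_\om^{-1}|(A_{\om-}+A_{\om+}\Psi)\big).
\end{equation}
\end{theorem}

\begin{proof}
We start from the two matrices
\[
Z=\mat{0\\ \Psi_{\op\om}\\ I\\ 0},\qquad
V=\mat{\Psi\\ V_\op\\ V_\om\\ I},\qquad\text{where }
\mat{V_\op\\V_\om}=(-A_{00})^{-1}(A_{0-}+A_{0+}\Psi).
\]
The rows of $AV$ in $\cS_0$ are zero, and the others form
$Q\left[\begin{smallmatrix}\Psi\\I\end{smallmatrix}\right]$.  The
matrix $H(\ve)=\ve\,C(\ve)^{-1}A$ is analytic at zero; the rows of
$H(0)$ in $\cS_0$ form $\tilde C_0^{-1}[A_{0+}\;A_{00}\;A_{0-}]$, and
the others are zero.  Thus, the second identity in \eqref{e:forms}
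gives
\begin{equation}\label{e:pairs}
AV=-CVU,\qquad H(0)Z=-Z\,\oU_{\om\om}.
\end{equation}
As $U$ is a generator, its nonzero eigenvalues have negative real parts
and the spectral projector $\Pi$ of its eigenvalue $0$ satisfies
$U\Pi=0$.

Take a positively oriented circle $\gamma$ in the open left half-plane
that encloses the nonzero eigenvalues of $U$ and all the eigenvalues of
$\oU_{\om\om}$.  The polynomials $\det(H(0)+zI)$ and
\[
\det(A+zC)=\det A_{00}\,\det\big(Q+z\diag(C_+,C_-)\big)
\]
are not identically zero, so we may choose $\gamma$ to pass through
none of their roots.  Define
\begin{align*}
Z(\ve)&=\frac1{2\pi\ii}\oint_\gamma\big(H(\ve)+zI\big)^{-1}Z\,\dd z,\\
V(\ve)&=V\Pi+\frac1{2\pi\ii}\oint_\gamma\big(A+zC(\ve)\big)^{-1}CV\,\dd z .
\end{align*}
Since $\gamma$ is compact, the inverses exist for all $z\in\gamma$ and
all $\ve$ in a complex disc around $0$, and both matrices are analytic
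in that disc.  At $\ve=0$, by \eqref{e:pairs}, the integrands are
$Z(zI-\oU_{\om\om})^{-1}$ and $V(zI-U)^{-1}$.  Hence
\[
Z(0)=Z,\qquad V(0)=V\Pi+V(I-\Pi)=V .
\]

Now fix a small $\ve>0$.  For $z\in\gamma$, equation \eqref{e:key}
gives
\begin{align*}
N(\ve)\big(H(\ve)+zI\big)^{-1}&=\big(\ve K(\ve)+zI\big)^{-1}N(\ve),\\
N(\ve)\big(A+zC(\ve)\big)^{-1}&=\big(K(\ve)+zI\big)^{-1}N(\ve)C(\ve)^{-1}.
\end{align*}
The right-hand sides have no pole in the left half-plane because
$K(\ve)$ is stable, so their integrals along $\gamma$ are zero.
Moreover, $AV\Pi=-CVU\Pi=0$, so that $K(\ve)N(\ve)V\Pi=0$ by
\eqref{e:key}, and $N(\ve)V\Pi=0$.  Therefore $N(\ve)$ annihilates
$M(\ve)=[\,Z(\ve)\;\;V(\ve)\,]$.  Separating the rows in $\cS_u$ from
those in $\cS_d$, we write this as $M_u(\ve)=\bs\Psi(\ve)M_d(\ve)$.
The matrix $M_d(0)$ is triangular with unit diagonal, and so
\[
\bs\Psi(\ve)=M_u(\ve)M_d(\ve)^{-1}
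\]
is analytic at zero, with limit
\[
\mat{0&\Psi\\ \Psi_{\op\om}&V_\op}\mat{I&V_\om\\0&I}^{-1}
=\mat{0&\Psi\\ \Psi_{\op\om}&V_\op-\Psi_{\op\om}V_\om}.
\]
This is \eqref{e:limit}.  Finally, we multiply the $(\op,-)$ block of
\eqref{e:key} by $\ve$ and let $\ve$ tend to zero.  We get
\[
\tilde C_\op^{-1}A_{\op-}+\Psi_{\op\om}|\tilde C_\om^{-1}|A_{\om-}
=-\oK_{\op+}\Psi-\oK_{\op\op}\Psi_{\op-},
\]
which is \eqref{e:opm}.
\end{proof}

\begin{rem}{\rm
The matrices $Z$ and $V$ correspond to two scales of the level.  The
first describes the displacements of order $\ve$ during one sojourn in
$\cS_0$.  The second describes the unperturbed model: $V_{ij}$ is the
probability that $Y$, started in any phase $i$, first goes below its
initial value in phase $j$.  The proof links the two scales by the
relation $V_\op=\Psi_{\op-}+\Psi_{\op\om}V_\om$.}
\end{rem}

\subsection{First order derivative}\label{s:first}

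Let $B=A\left[\begin{smallmatrix}\oP\\I\end{smallmatrix}\right]$, that
is, for $s\in\{+,\op,\om,-\}$,
\[
B_{s\om}=A_{s\om}+A_{s\op}\Psi_{\op\om},\qquad
B_{s-}=A_{s-}+A_{s+}\Psi+A_{s\op}\Psi_{\op-}.
\]
We complete \eqref{e:Kfast} and \eqref{e:Ufast} into square matrices
$\oK$ on $\cS_u$ and $\oU$ on $\cS_d$ by setting, for $a\in\{+,\op\}$
and $b\in\{\om,-\}$,
\begin{gather}
\oU_{\om b}=|\tilde C_\om^{-1}|B_{\om b},\qquad
\oU_{-b}=|C_-^{-1}|B_{-b},\nonumber\\
\oK_{+a}=C_+^{-1}A_{+a}+\Psi|C_-^{-1}|A_{-a}
+\Psi^{(1)}_{+\om}|\tilde C_\om^{-1}|A_{\om a}.\label{e:Kslow}
\end{gather}

\begin{theorem}\label{t:first}
Under the assumptions of Theorem \ref{t:limit},
\begin{equation}\label{e:1pom}
\Psi^{(1)}_{+\om}=\big(C_+^{-1}B_{+\om}+\Psi\,\oU_{-\om}\big)
(-\oU_{\om\om})^{-1},
\end{equation}
and $\Psi^{(1)}_{\op\om}$ is the unique solution of
\begin{equation}\label{e:1opom}
\oK_{\op\op}X+X\oU_{\om\om}
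=-\oK_{\op+}\Psi^{(1)}_{+\om}-\Psi_{\op-}\oU_{-\om}.
\end{equation}
The triple $(\Psi^{(1)}_{+-},\Psi^{(1)}_{\op-},\Psi^{(2)}_{+\om})$ is
the unique solution of the linear system
\begin{align}
&\Psi^{(1)}_{\op-}=(-\oK_{\op\op})^{-1}\big(\oK_{\op+}\Psi^{(1)}_{+-}
 +\Psi^{(1)}_{\op\om}\oU_{\om-}+\Psi_{\op-}\oU_{--}\big),
 \label{e:1opm}\\[1ex]
&\oK_{++}\Psi^{(1)}_{+-}+\Psi^{(1)}_{+-}\oU_{--}
 +\oK_{+\op}\Psi^{(1)}_{\op-}+\Psi^{(2)}_{+\om}\oU_{\om-}\nonumber\\
&\qquad\quad=C_+^{-2}\tilde C_+B_{+-}-\Psi|C_-^{-1}|\tilde C_-\oU_{--},
 \label{e:1pm}\\[1ex]
&\Psi^{(2)}_{+\om}=\Big(\oK_{++}\Psi^{(1)}_{+\om}
 +\oK_{+\op}\Psi^{(1)}_{\op\om}-C_+^{-2}\tilde C_+B_{+\om}\nonumber\\
&\qquad\qquad+\big(\Psi^{(1)}_{+-}+\Psi|C_-^{-1}|\tilde C_-\big)
 \oU_{-\om}\Big)(-\oU_{\om\om})^{-1}.\label{e:2pom}
\end{align}
Moreover, $\Psi^{(1)}_{+-}$ alone is the unique solution of
\begin{equation}\label{e:closed}
KX+XU=-\Psi|C_-^{-1}|\tilde C_-U-C_+^{-1}\tilde C_+\Psi U
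      -P_\op U-KP_\om ,
\end{equation}
where $K$ and $U$ are given by \eqref{e:KU} and
\[
P_\op=\oK_{+\op}(-\oK_{\op\op})^{-1}\Psi_{\op-},\qquad
P_\om=\Psi^{(1)}_{+\om}(-\oU_{\om\om})^{-1}\oU_{\om-}.
\]
\end{theorem}

\begin{proof}
Let $E(\ve)=\diag(I,\ve I)$ on $\cS_+\cup\cS_\op$, and let
$L(\ve)=E(\ve)N(\ve)C(\ve)^{-1}$, that is,
\[
L(\ve)=\mat{
C_+^{-1}(\ve)&0&\ve^{-1}\Psi_{+\om}(\ve)|\tilde C_\om^{-1}|
   &\Psi_{+-}(\ve)|C_-^{-1}(\ve)|\\[.5ex]
0&\tilde C_\op^{-1}&\Psi_{\op\om}(\ve)|\tilde C_\om^{-1}|
   &\ve\,\Psi_{\op-}(\ve)|C_-^{-1}(\ve)|}.
\]
This matrix is analytic at zero by Theorem \ref{t:limit}, and
\eqref{e:key} becomes $L(\ve)A=E(\ve)K(\ve)N(\ve)$.  The columns in
$\cS_u$ show that $E(\ve)K(\ve)$ tends to $\oK$.  We let $\ve$ tend to
zero in this equation and, separately, we multiply it on the right by
$\left[\begin{smallmatrix}\oP\\I\end{smallmatrix}\right]$.  This gives
\begin{equation}\label{e:L}
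L(0)A=\oK\mat{I&-\oP},\qquad
L(\ve)B=-\ve\,\oK\Psi^{(1)}+O(\ve^2).
\end{equation}
In particular $L(0)B=0$, and the $(+,\om)$ block of that equality is
\eqref{e:1pom}.  The terms of order $\ve$ give
$\oK\Psi^{(1)}+L'(0)B=0$, which reads
\begin{equation}\label{e:master}
\oK\Psi^{(1)}
+\mat{\Psi^{(2)}_{+\om}&\Psi^{(1)}_{+-}+\Psi|C_-^{-1}|\tilde C_-\\[.5ex]
      \Psi^{(1)}_{\op\om}&\Psi_{\op-}}\oU
=\mat{C_+^{-2}\tilde C_+B_{+d}\\[.5ex]0}.
\end{equation}
The blocks $(\op,\om)$, $(\op,-)$, $(+,-)$ and $(+,\om)$ of
\eqref{e:master} are \eqref{e:1opom}--\eqref{e:2pom}, in that order.

To obtain \eqref{e:closed}, put $R=\oK_{+\op}(-\oK_{\op\op})^{-1}$ and
$V_d=\left[\begin{smallmatrix}V_\om\\I\end{smallmatrix}\right]$.  We
claim that
\begin{equation}\label{e:schur}
B_{+d}V_d=-C_+\Psi U,\qquad
\oU V_d=\mat{0\\U},\qquad
\mat{I&R}\oK=\mat{K&0}.
\end{equation}
We saw in the previous proof that $[\,I\;\;{-\oP}\,]V=0$.  Hence
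$BV_d=AV=-CVU$, which gives the first two identities, and also
$P_\om=\Psi^{(1)}_{+\om}V_\om$.  By the choice of $R$, we have
$[\,I\;\;R\,]\oK=[\,K^*\;\;0\,]$ for some matrix $K^*$, and then, by
\eqref{e:L},
\[
\mat{I&R}L(0)A=K^*\mat{I&0&0&-\Psi}.
\]
We multiply this on the right by the matrix $W$ with blocks $W_+=I$,
$W_0=(-A_{00})^{-1}A_{0+}$ and $W_-=0$.  The blocks of $AW$ are
$Q_{++}$, $0$ and $Q_{-+}$, so we find
$C_+^{-1}Q_{++}+\Psi|C_-^{-1}|Q_{-+}=K^*$.  Thus $K^*=K$, as claimed.

We now multiply \eqref{e:master} by $[\,I\;\;R\,]$ on the left and by
$V_d$ on the right.  By \eqref{e:schur}, the result is
\[
K\big(P_\om+\Psi^{(1)}_{+-}\big)
+\big(\Psi^{(1)}_{+-}+\Psi|C_-^{-1}|\tilde C_-+P_\op\big)U
=-C_+^{-1}\tilde C_+\Psi U,
\]
which is \eqref{e:closed}.

It remains to prove uniqueness.  A map $X\mapsto FX+XG$ is invertible
when $F$ and $-G$ have no common eigenvalue \cite{LT}.  This settles
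\eqref{e:1opom} and \eqref{e:closed}, since $\oK_{\op\op}$,
$\oU_{\om\om}$ and $K$ are stable and $U$ is a generator.  Any solution
of \eqref{e:1opm}--\eqref{e:2pom}, together with the blocks
$\Psi^{(1)}_{+\om}$ and $\Psi^{(1)}_{\op\om}$ already found, satisfies
\eqref{e:master}.  By the same multiplication, its first component
satisfies \eqref{e:closed} and is thus determined.  The other two are
then given by \eqref{e:1opm} and \eqref{e:2pom}.
\end{proof}

\begin{rem}\label{r:errata}{\rm
Our blocks $\oK_{\op a}$, $\oU_{\om b}$ and $\oU_{-b}$ are written
$K^{(-1)}_{\op a}$, $U^{(-1)}_{\om b}$ and $U^{(0)}_{-b}$ in \cite{DL}.
Equations \eqref{e:limit}, \eqref{e:opm} and \eqref{e:fast} agree with
(53)--(55) there.  Equations \eqref{e:1pom}--\eqref{e:2pom} are
(57)--(61) with the following corrections.
\begin{itemize}
\item In (57), the factor after $\Psi|C_-^{-1}|$ is
$A_{-\om}+A_{-\op}\Psi_{\op\om}$.  In (58), $C_\om$ is $\tilde C_\om$.
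\item In (59), $\Psi_{\op\om}|C_-^{-1}|$ is $\Psi^{(1)}_{\op\om}$, and
the last term has a plus sign.
\item In (60), $\Psi^{(1)}_{+\op}$ is $\Psi^{(1)}_{\op-}$.  In (61),
the middle factor $C_+$ of the first term is $\tilde C_+$, $\Psi^{(1)}$
is $\Psi^{(1)}_{+-}$, and $U^{(0)}_{\om\om}$ is $U^{(-1)}_{\om\om}$.
\item Both (60) and (61) lack the contribution of the last term of
\eqref{e:Kslow}.  It is present in the special case
\cite[(41), (42)]{DL}, and Section \ref{s:example} shows that it cannot
be dropped.
\end{itemize}}
\end{rem}

\begin{rem}{\rm
If $\cS_\om$ is empty, then $P_\om=0$ and we recover \cite[Theorem
3.2]{DL}.  If $\cS_\op$ is empty, then $P_\op=0$ and we recover
\cite[Theorem 3.5]{DL}.  Equation \eqref{e:closed} shows that the
general case has the same form as these two, with both corrections
present, and that no second order coefficient is needed to compute
$\Psi^{(1)}$.  Phases with $c_i=\tilde c_i=0$ may also be allowed: one
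censors them out of $A$ beforehand, which changes neither $\Psi$ nor
$\bs\Psi(\ve)$.}
\end{rem}

\section{Numerical illustration}\label{s:example}

We check the formulas on a model that may be solved directly.  It has
one phase of each kind, with
\[
A=\bs1\bs1^{\mathsf T}-4I,\qquad C(\ve)=\diag(1,\ve,-\ve,-2).
\]
For $z=-4y/\ve$, the vector
\[
\bs v=\Big(\frac{\ve}{\ve+y},\ \frac1{1+y},\ \frac1{1-y},\
\frac{\ve}{\ve-2y}\Big)^{\mathsf T}
\]
satisfies $(A+zC(\ve))\bs v=\bs0$ if its entries add up to $4$.  This
condition has a root $y=1/\sqrt2-\ve/16+O(\ve^2)$.  For this root we
have $z<0$, so that $N(\ve)\bs v=\bs0$ by \eqref{e:key}.  As
$\bs\Psi(\ve)$ is stochastic, it follows that
$\Psi_{a\om}(\ve)=(v_a-v_-)/(v_\om-v_-)$ for $a\in\{+,\op\}$.  With
$r=\sqrt2-1$, we find
\begin{align*}
\Psi_{+\om}(\ve)&=\tfrac32r\,\ve+\tfrac1{16}(36\sqrt2-57)\,\ve^2+O(\ve^3),\\
\Psi_{\op\om}(\ve)&=r^2+\tfrac54r^2\ve+O(\ve^2).
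\end{align*}

On the other hand, we have $\Psi=1$, $K=-1$ and $U=0$, and Theorems
\ref{t:limit} and \ref{t:first} give
\begin{gather*}
\oK=\mat{\tfrac12(3r-5)&\tfrac32\sqrt2\\[.5ex] 2\sqrt2\,r&-2\sqrt2},\qquad
\oU=\sqrt2\mat{-2&2\\ r&-r},\\
\oP=\mat{0&1\\ r^2&2r},\qquad
\Psi^{(1)}=\mat{\tfrac32r&-\tfrac32r\\[.5ex] \tfrac54r^2&-\tfrac54r^2}.
\end{gather*}
Equation \eqref{e:2pom} gives
$\Psi^{(2)}_{+\om}=(36\sqrt2-57)/16\approx-0.381$.  All these values
agree with the direct calculation.  Without the last term of
\eqref{e:Kslow}, equation \eqref{e:2pom} would give about $-0.564$.

\begin{thebibliography}{99}

\bibitem{AOP}
A.~Aksamit, M.~M. O'Reilly and Z.~Palmowski.
Sensitivity analysis of stochastic fluid models: stationary and
transient quantities with applications.  arXiv:2605.21209, 2026.

\bibitem{BRW}
M.~T. Barlow, L.~C.~G. Rogers and D.~Williams.
Wiener--Hopf factorization for matrices.  In {\it S\'eminaire de
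Probabilit\'es XIV}, Lecture Notes in Math. 784, 324--331.  Springer,
1980.

\bibitem{chang}
K.~W. Chang.
Singular perturbations of a general boundary value problem.
{\it SIAM J. Math. Anal.}, 3:520--526, 1972.

\bibitem{DIKM}
B.~D'Auria, J.~Ivanovs, O.~Kella and M.~Mandjes.
First passage process of a Markov additive process, with applications
to reflection problems.  arXiv:1006.2965, 2010.

\bibitem{DL}
S.~Dendievel and G.~Latouche.
Perturbation analysis of Markov modulated fluid models.
{\it Stochastic Models}, 33(4):473--494, 2017.  arXiv:1702.02427.

\bibitem{fridman}
E.~Fridman.
Exact decomposition of linear singularly perturbed $H^\infty$-optimal
control problem.  {\it Kybernetika}, 31(6):591--599, 1995.

\bibitem{guo01}
C.-H. Guo.
Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization
for M-matrices.  {\it SIAM J. Matrix Anal. Appl.}, 23:225--242, 2001.

\bibitem{guo13}
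C.-H. Guo.
On algebraic Riccati equations associated with M-matrices.
{\it Linear Algebra Appl.}, 439:2800--2814, 2013.  arXiv:1212.6461.

\bibitem{kato}
T.~Kato.
{\it Perturbation Theory for Linear Operators}, second edition.
Springer, 1976.

\bibitem{LT}
P.~Lancaster and M.~Tismenetsky.
{\it The Theory of Matrices}, second edition.  Academic Press, 1985.

\bibitem{ram}
V.~Ramaswami.
Matrix analytic methods for stochastic fluid flows.  In {\it
Proceedings of the 16th International Teletraffic Congress},
1019--1030.  Elsevier, 1999.

\bibitem{RR}
A.~C.~M. Ran and L.~Rodman.
On parameter dependence of solutions of algebraic Riccati equations.
{\it Math. Control Signals Systems}, 1:269--284, 1988.

\bibitem{rogers}
L.~C.~G. Rogers.
Fluid models in queueing theory and Wiener--Hopf factorization of
Markov chains.  {\it Ann. Appl. Probab.}, 4:390--413, 1994.

\bibitem{SGS}
W.-C. Su, Z.~Gaji\'c and X.~Shen.
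The exact slow-fast decomposition of the algebraic Riccati equation of
singularly perturbed systems.  {\it IEEE Trans. Automat. Control},
37:1456--1459, 1992.

\end{thebibliography}

\end{document}
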